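\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\BRep}{\textsf{BRep}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Reputation-based Resilient Averaging with Optimal Error on Unknown Undirected Networks with a Collective Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much an attacker must be able to shift an average consensus when the agents do not know the network. We consider undirected networks with $r$ regular agents, initial states in $[0,1]$, and $a$ links from Byzantine to regular agents. We assume a \emph{collective majority with margin $h$}: however the regular agents are split into two groups, the per-capita surpluses of links to the other group over links to attackers add up to at least $h>0$. The agents know $h$ and a bound on the network size. For any $\delta\in(0,1]$, we give a one-hop scalar reputation rule such that, under every attack: (i) the regular agents converge exponentially to a common value within $(1+\delta)a/(hr)$ of their average; (ii) no regular agent is flagged; (iii) every attack link whose values do not converge to the consensus is flagged. On fixed synchronous networks, a variant cancels the whole past influence of flagged links. The error $a/(hr)$ is optimal, including its constant and up to an additive $1/r$, among all topology-free algorithms that are exact on attack-free networks with margin $h$. This holds on each network with $a<hr$ and enough attack links, provided the size bound has some slack. The results cover expanders with a linear number of suitably spread attackers, and non-robust networks such as hypercubes.
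\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that average their states over a network need more from a resilient algorithm than agreement. The common value should be close to the one they set out to compute, and they should learn which neighbors to distrust without accusing each other.

Ramos, Silvestre and Silvestre~\cite{ramos} pursue these goals with a reputation rule, \textsf{RepC}, that uses only the states of neighbors. They assume that the regular agents form a connected network, that each has a majority of regular neighbors, and that the attacked states converge. As we recall in Section~\ref{sec:main}, these network assumptions are too weak for any algorithm. We give a condition under which the goals can be met against arbitrary attacks, and we determine the error that remains.

\textbf{Resilient consensus.}
Rules that discard extreme values, such as W-MSR, keep the states in the range of the regular initial states~\cite{leblanc}. They need a robust graph and do not compute the average. The regular average can be recovered with two-hop information or external trust assessments~\cite{hadjicostis,yuan}, by undoing the contributions of detected agents.

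\textbf{Bounded influence.}
Another approach limits what each link can contribute. Ben-Ameur, Bianchi and Jakubowicz~\cite{benameur} use a total variation penalty. They obtain a cut condition for the attack-free case, and they treat stubborn agents adjacent to all regular agents. Peng, Li and Ling~\cite{peng} allow Byzantine agents and prove convergence to a neighborhood of the optimum. Franceschelli, Giua and Pisano~\cite{fgp} use sign interactions and an attraction to the initial states to obtain a robust median protocol in continuous time.

Clipped gossip was introduced in~\cite{he} and studied further in~\cite{gaucherdual,gaucher}, and saturation with decaying thresholds appears in~\cite{chen}. Suppose that each regular agent has at most $f$ attacked neighbors and that the regular network has algebraic connectivity $\nu$. The implementable rule of Gaucher, Dieuleveut and Hendrikx~\cite{gaucher} requires $\nu>4f$, and they show that their guarantee is impossible in general for $\nu\le2f$. Their error scales with the initial variance, whereas ours scales with a known range. Counting influence per attack link comes from Sybil defenses~\cite{sybil}.

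\textbf{Reputation systems.}
Trust observations from a side channel allow consensus when the regular network is merely connected~\cite{yemini}. Less is known when reputations must be inferred from the states. Under the network assumptions of~\cite{ramos} and bounded attacks, Huang, Liu and Shi~\cite{huang} prove convergence to a neighborhood of agreement. Their identification result assumes that agreement is reached.

\textbf{Main contributions:}
We consider undirected networks with a collective majority of known margin $h$, a known size bound, and initial states in $[0,1]$. Let $\rho=a/(hr)$.
(i) We obtain exponential consensus, error at most $(1+\delta)\rho$, and identification without false positives, also for asynchronous contacts and dynamic networks (Theorem~\ref{thm:main}).
(ii) On fixed synchronous networks, we make the error depend only on the attack links that are never flagged, while keeping convergence under every attack (Theorem~\ref{thm:undo}).
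(iii) For synchronous communication and a known bound $\rho\le\rho_0<1/2$, we place the limit in the range of the regular initial states, and we show that $1/2$ cannot be improved (Theorem~\ref{thm:hull}).
(iv) Under explicit size conditions, we show that every topology-free algorithm that is exact without attack has worst-case error above $\rho-1/r$, whatever its memory, messages and computing power. We also show that some group majority condition is unavoidable (Theorems~\ref{thm:lower} and~\ref{thm:capture}).

Our basic update is a clipped gossip step with a prescribed threshold sequence, and we claim no novelty for clipping. Its analysis adapts the concave-curve method of Lov\'asz and Simonovits~\cite{ls}. The lower bounds use indistinguishable executions, as in~\cite{flm,he}.

\subsection{Preliminaries and Terminology}

A \emph{network} is a simple undirected graph $\G=(\V,\E)$ with $n$ agents, and $\mathcal N_i$ is the set of neighbors of $i$, excluding $i$. For disjoint sets, $e(X,Y)$ is the number of links between them. The set of attacked agents is $\A$. The regular agents are $\R=\V\setminus\A$, with $r=|\R|\ge2$. An \emph{attack link} joins $\R$ to $\A$. For $S\subseteq\R$, we write $S^c=\R\setminus S$ and $a(S)=e(S,\A)$, and we set $a=a(\R)$.

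For $x\in\mathbb R^{\R}$, let $x(S)=\sum_{i\in S}x_i$ and $\bar x=x(\R)/r$. The \emph{spread} of $x$ is $\max_ix_i-\min_ix_i$. The projection onto $[-\tau,\tau]$ is $\clip_\tau$. Finally, if a network has algebraic connectivity $\nu$ (its second smallest Laplacian eigenvalue), the Rayleigh quotient of a centered indicator gives
\begin{equation}\label{eq:fiedler}
e(X,\V\setminus X)\ge\nu|X|(n-|X|)/n .
\end{equation}

\section{Reputation-Based Consensus}\label{sec:main}

Each agent starts at $z_i\in[0,1]$, and the regular agents want to agree on a value near $\bar z$.

Local majorities and connectivity do not make this possible, as the following version of an example in~\cite{he} shows. Join two large cliques by one link, and start one at $0$ and the other at $1$. Without attack they must agree, so one clique moves by at least $1/2$. Now declare the other clique attacked. The same execution still satisfies both assumptions, and a single attack link has caused an error of $1/2$.

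We therefore ask for a majority at the level of groups. The \emph{surplus} of a nonempty $S\subseteq\R$ is
\[
\mu(S)=\frac{e(S,S^c)-a(S)}{|S|}.
\]
Unless stated otherwise, we assume the following.

\smallskip
\noindent$\bullet$ \textbf{Collective majority with margin $h>0$:} $\mu(S)+\mu(S^c)\ge h$ for every $\emptyset\ne S\subsetneq\R$.
\smallskip

\noindent We then say that $(\G,\A)$ \emph{has margin $h$}, and we set $\rho=a/(hr)$. With $s=|S|$ and $q(s)=s(r-s)/r$, the condition is equivalent to
\begin{equation}\label{eq:cut}
e(S,S^c)\ \ge\ \frac{r-s}{r}\,a(S)+\frac sr\,a(S^c)+h\,q(s)\qquad\text{for all }S\subseteq\R .
\end{equation}
Without attackers, a positive margin means connectivity. On a complete network, it means $n>3|\A|$.

The agents know $h$, a bound $N\ge n$, and a bound $\Delta$ on the degrees. The choice $\Delta=N$ is always allowed.

\subsection{Attacker model}

The attacker knows the network, the algorithm and all states. In round $k$, an attacked agent $j$ may send any value $x^{(k)}_{j\to i}$ to each neighbor $i$. These values need not be bounded, convergent, or equal for different neighbors. A missing value is read as $0$. Regular agents send their states.

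Our impossibility results use only attackers that imitate regular agents. Hence they also apply when, as in~\cite{ramos}, all messages are broadcast and initial states cannot be corrupted.

\subsection{Consensus with budgeted reputation (\BRep)}

The idea is to let each link transfer a total amount of about $1/h$, in slowly shrinking installments. Fix $\delta\in(0,1]$ and define
\begin{equation}\label{eq:par}
\Lambda=1+\ln N,\quad B=\frac{1+\delta}{h},\quad
\tau=\frac{\delta^2h}{200\Lambda\Delta},\quad
\lambda=1-\frac{\tau}{B\Delta}.
\end{equation}
Let $\tau_k=\tau\lambda^k$ and $\gamma_k=\tau_k/\Delta=B(1-\lambda)\lambda^k$, so that $\sum_{k\ge0}\gamma_k=B$. Taking a singleton in the margin condition gives $h\le2\Delta$. Therefore $\tau\le0.01$ and $0.98\le\lambda<1$.

\subsubsection{Synchronous communication}

Starting from $x_i^{(0)}=z_i$, agent $i$ computes
\begin{equation}\label{eq:alg}
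\begin{aligned}
&\textbf{Reputation: }&
c_{ij}^{(k)}&=\min\Big\{1,\ \tau_k\big/\big|x_{j\to i}^{(k)}-x_i^{(k)}\big|\Big\},\\
&\textbf{State: }&
x_i^{(k+1)}&=x_i^{(k)}+\frac1\Delta\sum_{j\in\mathcal N_i}c_{ij}^{(k)}\big(x_{j\to i}^{(k)}-x_i^{(k)}\big),
\end{aligned}
\end{equation}
where $c_{ij}^{(k)}=1$ if the two values coincide. It \emph{flags} its link to $j$, permanently, if $c_{ij}^{(k)}<\tau/4$. For now, flags do not affect the update.

\subsubsection{Asynchronous communication}

Here a round is a time window whose index $k$ is known to all agents. Within it, pairs of neighbors make contact in any order. At the first contact on a link, its endpoints exchange their current states, and each immediately applies the corresponding term of~\eqref{eq:alg}. Later contacts on that link in the same round are ignored.

In either mode, the network of links used may change between rounds. We then require margin $h$ in each round, and $a$ denotes the largest number of attack links in a round.

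Both modes have the following properties, where $\varphi_{ij}$ is the amount that $i$ receives from a regular neighbor $j$ in round $k$:
\begin{itemize}
\item[(P1)] $x_i^{(k+1)}=x_i^{(k)}+\sum_{j\in\mathcal N_i\cap\R}\varphi_{ij}+u_i$, with $\varphi_{ij}=-\varphi_{ji}$, $|\varphi_{ij}|\le\gamma_k$ and $|u_i|\le\gamma_k\,a(\{i\})$;
\item[(P2)] if $x_i^{(k+1)}-x_j^{(k+1)}\ge3\tau_k$, then $\varphi_{ij}=-\gamma_k$.
\end{itemize}
To see (P2), note that an agent travels at most $\Delta\gamma_k=\tau_k$ during a round. The difference was thus at least $\tau_k$ when the link was used.

The key step is to control the total excess of every group at once.

\begin{lemma}\label{lem:main}
Suppose that $x^{(0)}$ has spread at most $1$, and that \eqref{eq:cut}, \emph{(P1)} and \emph{(P2)} hold in each round. Then $|x_i^{(k)}-\bar x^{(k)}|\le\frac32\lambda^k$ for all $i\in\R$ and $k\ge0$. This remains true if the $a(\{i\})$ are nonnegative real numbers and $a(S)=\sum_{i\in S}a(\{i\})$.
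\end{lemma}

\begin{proof}
Let $\kappa=\delta/(4\Lambda)$. On $[0,r]$, define
\[
H(s)=s\ln\frac rs+(r-s)\ln\frac r{r-s},\qquad U(s)=q(s)+\kappa H(s),
\]
with $H(0)=H(r)=0$. The function $U$ is continuous, concave and symmetric about $r/2$. Since $-H''=1/q$, we have $-U''\ge\kappa/q$ on $(0,r)$. For $1\le s\le r/2$, we have $H(s)\le s\ln r+s\le2\Lambda q(s)$. Hence
\begin{equation}\label{eq:U}
U(s)\le(1+\delta/2)\,q(s)\qquad\text{for }s=0,1,\dots,r.
\end{equation}

Put $y_i^{(k)}=x_i^{(k)}-\bar x^{(k)}$. We show by induction that
\begin{equation}\label{eq:barrier}
y^{(k)}(S)\le\lambda^kU(|S|)\qquad\text{for all }S\subseteq\R .
\end{equation}
The lemma follows by taking $S=\{i\}$ and $S=\R\setminus\{i\}$, since $U(1)\le3/2$. For $k=0$, we have $y^{(0)}(S)=\frac1r\sum_{i\in S,\,j\in S^c}(x_i^{(0)}-x_j^{(0)})\le q(|S|)$.

Assume~\eqref{eq:barrier} at $k$, and write $y=y^{(k+1)}$. Let $S$ maximize $y(S)-\lambda^{k+1}U(|S|)$, and suppose that the maximum is positive. Then $S\ne\emptyset,\R$. Replacing $x$ by $-x$ and $S$ by $S^c$ preserves all hypotheses, so we may assume that $s=|S|\le r/2$.

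\emph{Few links leaving $S$ carry less than the full amount.} Let $\theta=\lambda^{k+1}U'(s)$. For $j\in S^c$, comparison of $S$ with $S\cup\{j\}$ gives
\[
y_j\le\lambda^{k+1}\big(U(s+1)-U(s)\big)\le\theta .
\]
Let $P=\{i\in S:y_i<\theta+3\tau_k\}$ and $p=|P|$. Because $s\le r/2$, we have $-U''\ge\kappa/q(s)$ on $(0,s]$. Comparison of $S$ with $S\setminus P$ and Taylor's formula give
\[
p(\theta+3\tau_k)\ge y(P)\ge\lambda^{k+1}\big(U(s)-U(s-p)\big)\ge p\theta+\frac{\lambda^{k+1}\kappa p^2}{2q(s)} .
\]
Thus $p\le6\tau q(s)/(\kappa\lambda)$, and by~\eqref{eq:par},
\begin{equation}\label{eq:few}
2\Delta p\le\frac{0.24}{\lambda}\,\delta h\,q(s)\le\frac\delta4\,h\,q(s).
\end{equation}

\emph{The excess of $S$ falls quickly enough.} By (P2), each link from $S\setminus P$ to $S^c$ changes $x(S)$ by $-\gamma_k$. At most $\Delta p$ other links join $S$ to $S^c$, and each contributes at most $\gamma_k$. The terms $u_i$ change the centered sum by $\frac{r-s}{r}u(S)-\frac sru(S^c)$. Using \eqref{eq:cut} and~\eqref{eq:few}, we obtain
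\begin{align*}
y(S)&\le y^{(k)}(S)-\gamma_k\Big(e(S,S^c)-2\Delta p-\frac{r-s}{r}a(S)-\frac sra(S^c)\Big)\\
&\le\lambda^kU(s)-\gamma_k(1-\delta/4)\,h\,q(s)\\
&=\lambda^k\Big(U(s)-(1-\lambda)(1+\delta)(1-\delta/4)\,q(s)\Big).
\end{align*}
Since $(1+\delta)(1-\delta/4)\ge1+\delta/2$, inequality~\eqref{eq:U} gives $y(S)\le\lambda^{k+1}U(s)$. This contradicts the choice of $S$.
\end{proof}

The bound in Lemma~\ref{lem:main} does not depend on the attack, so each agent knows how far away a regular neighbor can be. This yields identification together with convergence.

\begin{theorem}\label{thm:main}
Assume margin $h$. In both communication modes and under every attack, \BRep{} satisfies the following.
\begin{enumerate}
\item[$(i)$] There is $x^\infty$ such that, for all $i\in\R$ and all $k$,
\[
|x_i^{(k)}-x^\infty|\le\big(\tfrac32+2\rho\big)\lambda^k,\qquad|x^\infty-\bar z|\le(1+\delta)\rho .
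\]
\item[$(ii)$] No link between regular agents is ever flagged.
\item[$(iii)$] An attack link that is used infinitely often is flagged, unless its values converge to $x^\infty$. If they eventually stay at a positive distance from $x^\infty$, its reputation tends to zero exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
By (P1), $|\bar x^{(k+1)}-\bar x^{(k)}|\le\gamma_ka/r$. Hence $\bar x^{(k)}$ has a limit $x^\infty$, and $|\bar x^{(k)}-x^\infty|\le B\lambda^ka/r=(1+\delta)\rho\lambda^k$. With Lemma~\ref{lem:main}, this proves $(i)$.

A flag is raised exactly when the two compared values differ by more than $4\lambda^k$. During round $k$, two regular states differ by at most $3\lambda^k+2\tau_k\le4\lambda^k$, which proves $(ii)$. The values on a link that is never flagged stay within $4\lambda^k$ of a regular state, so they converge to $x^\infty$. The last claim follows from~\eqref{eq:alg}.
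\end{proof}

Initial states of spread at most $\sigma$ are handled by running \BRep{} \emph{at scale $\sigma$}, that is, with $\sigma\tau_k$ in place of $\tau_k$. All distances in the results are then multiplied by $\sigma$.

Vector states need no stronger network condition. We use Kashin's theorem~\cite{lv}: there is an absolute constant $C_0$ and, for each $\ell$, an $\ell\times2\ell$ matrix $Q$ with orthonormal rows, such that every $v\in\mathbb R^\ell$ equals $Qw$ for some $w$ with $\|w\|_\infty\le C_0\|v\|_2/\sqrt{2\ell}$. The same reduction is used for mean estimation in~\cite{fgv}.

\begin{corollary}
Assume margin $h$ and initial states in the Euclidean unit ball of $\mathbb R^\ell$. Using messages of $2\ell$ numbers, the regular agents can converge at rate $\lambda$ to a common vector within Euclidean distance $2C_0(1+\delta)\rho$ of $\bar z$.
\end{corollary}

\begin{proof}
Agent $i$ writes $z_i=Qw_i$ as above, runs \BRep{} on each coordinate of $w_i$ at scale $\sigma=2C_0/\sqrt{2\ell}$, and multiplies the result by $Q$. Each of the $2\ell$ coordinates has final error at most $\sigma(1+\delta)\rho$, and $\|Q\|_2=1$.
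\end{proof}

If the attackers are placed so as to destroy the collective majority, agreement and identification may fail. The mean error is still controlled.

\begin{proposition}
Consider synchronous communication on a fixed network, and assume only that $(\G,\emptyset)$ has margin $h$. Let $z^*$ be the average of all $n$ initial states. For every $\A$ and every attack,
\[
\limsup_{k\to\infty}\frac1r\sum_{i\in\R}|x_i^{(k)}-z^*|\le2(1+\delta)\frac{a}{hr}.
\]
\end{proposition}

\begin{proof}
Let $\hat x$ be the attack-free execution restricted to $\R$. It converges to $z^*$ by Theorem~\ref{thm:main}. The function $\clip_{\tau_k}$ is odd, and its difference quotients lie in $[0,1]$. Therefore
\[
x^{(k+1)}-\hat x^{(k+1)}=W_k(x^{(k)}-\hat x^{(k)})+u-\hat u,
\]
where $W_k$ is symmetric and stochastic, and $\|u-\hat u\|_1\le2\gamma_ka$. Summing over the rounds gives $\|x^{(k)}-\hat x^{(k)}\|_1\le2Ba$.
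\end{proof}

\subsection{Cancelling the influence of flagged links}

A link may spend its budget before it is flagged. Restarting without it would repair the damage. However, repeated restarts let the unflagged attackers produce a different result each time, which destroys convergence.

We avoid this by charging each flagged link the \emph{largest} amount it could have transferred, once upwards and once downwards. The agents keep the highest and the lowest results so far. These records converge, and the two charges cancel in their midpoint.

Let the network be fixed and synchronous. An \emph{upper run} at scale $\sigma$ is \BRep{} with the contribution of every flagged link replaced by $+\sigma\gamma_k$. Each run starts at $k=0$, and flags persist between runs. Choose $K_1$ with $3\lambda^{K_1}\le1$, and let $K_m=2^{m-1}K_1$ and $\sigma_m=3\lambda^{K_m}$. Epoch $m=1,2,\dots$ has four steps.
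\begin{enumerate}
\item Compute $v(m)$ by an upper run of $K_m$ rounds from $z$, at scale $1$.
\item Compute $w(m)$ by an upper run of $K_m$ rounds from $M(m-1)$, at scale $\sigma_{m-1}$. For $m=1$, take $w(1)=v(1)$ instead. Set
\[
M_i(m)=\max\{v_i(m),w_i(m)\}-(1+B\Delta)\sigma_m .
\]
\item Compute $L(m)$ by the mirror image of Steps 1 and 2: flagged links contribute $-\sigma\gamma_k$, the maximum becomes a minimum, and the correction is added.
\item Exchange the estimates $\xi_i(m)=(M_i(m)+L_i(m))/2$. Flag every link whose reported value differs from $\xi_i(m)$ by more than $\sigma_m$.
\end{enumerate}

\begin{theorem}\label{thm:undo}
Consider a fixed synchronous network with margin $h$ and any attack. Let $a_\infty$ be the number of attack links that are never flagged. No link between regular agents is flagged, and the estimates converge to a common value $\xi^\infty$ with
\[
|\xi^\infty-\bar z|\le(1+\delta)\frac{a_\infty}{hr}.
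\]
Every attack link whose values in Step 4 do not converge to $\xi^\infty$ is flagged. If $a_\infty=0$, the estimates converge exactly to $\bar z$, exponentially in the number of rounds once the last flag is raised.
\end{theorem}

\begin{proof}
While only attack links are flagged, every run satisfies (P1) and (P2) after rescaling. Suppose that a run of $K$ rounds at scale $\sigma$ starts with spread at most $\sigma$. By Lemma~\ref{lem:main}, it flags no regular link and ends with spread at most $3\sigma\lambda^K$. It moves the mean by at most $\sigma Ba/r\le\sigma B\Delta$.

The coordinatewise maximum or minimum of two vectors of spread at most $\sigma_m$ has spread at most $\sigma_m$. Since $\sigma_{m-1}\le1$, induction shows that $v(m)$, $w(m)$, $M(m)$, $L(m)$ and $\xi(m)$ all have spread at most $\sigma_m$, and that no regular link is flagged.

Let $M^*=\bar z+Ba/r$. We claim that
\begin{equation}\label{eq:ceiling}
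\max_iM_i(m)\le M^*-B\Delta\sigma_m .
\end{equation}
Indeed, $\bar v(m)\le M^*$ always holds. For $m>1$, the claim at $m-1$ gives $\bar w(m)\le M^*$. Hence all entries of $v(m)$ and $w(m)$ are at most $M^*+\sigma_m$, which proves~\eqref{eq:ceiling}. Moreover,
\[
\bar M(m)\ge\bar M(m-1)-B\Delta\sigma_{m-1}-(1+B\Delta)\sigma_m .
\]
The sequence $\bar M(m)$ is bounded above and its decreases are summable, so it converges. All $M_i(m)$ have the same limit $M^\infty\le M^*$.

There are finitely many links, so from some epoch on no new flag is raised. In these epochs,
\begin{equation}\label{eq:floor}
\bar v(m)\ge\bar z+B(1-\lambda^{K_m})\,\frac{(a-a_\infty)-a_\infty}{r}.
\end{equation}
Thus $M^\infty-\bar z$ lies in $[B(a-2a_\infty)/r,\ Ba/r]$. By symmetry, $L_i(m)$ has a common limit $L^\infty$, and $\bar z-L^\infty$ lies in the same interval. Hence $|\xi^\infty-\bar z|\le Ba_\infty/r$. The claim about Step 4 holds because $\sigma_m\to0$.

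If $a_\infty=0$, then \eqref{eq:ceiling} and~\eqref{eq:floor} give $0\le M^*-M_i(m)\le2(1+B\Delta)\sigma_m$ in these epochs. With the mirror bound, $|\xi_i(m)-\bar z|\le(1+B\Delta)\sigma_m$. Epoch $m+1$ ends within $20K_m$ rounds of the start. So after $k$ rounds in total, the last completed epoch has $\sigma_m\le3\lambda^{k/20}$.
\end{proof}

In particular, the result is exactly $\bar z$ if every attacked agent converges to a value other than the consensus, which is the identification scenario of~\cite{ramos}. The same holds almost surely if the attacked agents send i.i.d.\ nonconstant noise.

\subsection{Consensus within the regular range}

One may prefer a limit in $[\min_{\R}z_i,\max_{\R}z_i]$ to exact averaging. For this we borrow the attraction to the initial states from~\cite{fgp}.

\begin{theorem}\label{thm:hull}
Consider synchronous communication, margin $h$, and a known bound $\rho\le\rho_0$.
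\begin{enumerate}
\item[$(i)$] If $\rho_0<1/2$, a variant of \BRep{} flags no regular link and converges exponentially to a common value in $[\min_{\R}z_i,\max_{\R}z_i]$.
\item[$(ii)$] If $\rho_0=1/2$, $h$ is an even integer and $N\ge4h$, no algorithm guarantees a common limit in this interval, even if the agents know the network.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Let $h'=(1-2\rho_0)h/3$ and $\alpha=\rho_0h+h'$, so that $h-2\alpha=h'$. Run \BRep{} with $(h',\Delta+\alpha,1)$ in place of $(h,\Delta,\delta)$, and add the term $\frac{\alpha}{\Delta+\alpha}\clip_{\tau_k}(z_i-x_i^{(k)})$ to the update.

Count this term as part of $u_i$. This raises each $a(\{i\})$ by $\alpha$ and leaves margin $h'$. An agent still travels at most $\tau_k$ per round, so (P2) holds and Lemma~\ref{lem:main} applies. Convergence and the absence of false flags follow as in Theorem~\ref{thm:main}.

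Let $d_k=\bar x^{(k)}-\max_{\R}z_i$. We show by induction that $d_k\le2\lambda^k$, starting from $d_0\le0$. If $d_k<(\frac32+\tau)\lambda^k$, then $d_{k+1}\le d_k+\tau_k\le2\lambda^{k+1}$. Otherwise, Lemma~\ref{lem:main} gives $x_i^{(k)}-z_i\ge\tau_k$ for every $i\in\R$. Each added term then equals $-\alpha\gamma_k$, so
\[
d_{k+1}\le d_k-\gamma_k(\alpha-a/r)\le2\lambda^k-\gamma_kh'=2\lambda^{k+1}.
\]
Hence the limit is at most $\max_{\R}z_i$. The lower bound is symmetric.

$(ii)$ Join two cliques of size $2h$ by $h/2$ disjoint perfect matchings. The vector equal to $1$ on one clique and $-1$ on the other has Laplacian eigenvalue $h$. Vectors that sum to zero on each clique have Rayleigh quotient at least $2h$. By~\eqref{eq:fiedler}, the attack-free network has margin $h$. If either clique is attacked, then $\mu(S)+\mu(S^c)=2h-h=h$ and $\rho=1/2$.

Start the cliques at $0$ and $1$, and let all agents follow the algorithm. This execution is admissible in all three cases. The two attacked cases force the limits to be $0$ and $1$, which contradicts agreement in the attack-free case.
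\end{proof}

\subsection{Optimality}

We now compare \BRep{} with much more powerful algorithms. An algorithm is \emph{topology-free} if each agent acts only on $h$, $N$, its initial state, its own and its neighbors' labels, private randomness, and the messages it has received. Labels are distinct and assigned arbitrarily from $\{1,\dots,N\}$. Memory, message size and computation are unlimited, so multi-hop relaying is allowed. Limits are understood almost surely. With $\Delta=N$, \BRep{} is topology-free.

Both results below use the same attack. Given $(\G,\A)$ and an integer $t$ with $|\A|\le t\le N-r$, enlarge $\A$ by new agents to a set $T$ of size $t$, and make $T$ a clique. Call the resulting network $\G_t$. The attacker can simulate the agents of $T$ internally, all following the algorithm. The agents of $\R$ then see exactly an attack-free execution on $\G_t$.

\begin{theorem}\label{thm:lower}
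Consider a topology-free algorithm that converges to the average on every attack-free network with margin $h$ and at most $N$ agents. Let $(\G,\A)$ have margin $h$ and $\rho<1$, and let each attacked agent have at most $D$ regular neighbors. Put $t=\lfloor\rho r/(1-\rho)\rfloor$, and assume that
\[
\max\{|\A|,\,2(D+h)\}\le t\le N-r .
\]
Then some attack on $(\G,\A)$ drives regular agents that all start at $0$ to a limit greater than $\rho-1/r$.
\end{theorem}

\begin{proof}
We show that $(\G_t,\emptyset)$ has margin $h$. Let $n'=r+t$. For $X\subseteq\R\cup T$, let $\Phi(X)$ be the number of links of $\G_t$ leaving $X$, minus $h|X|(n'-|X|)/n'$. We need $\Phi\ge0$.

By complementation, we may assume that $Y=X\cap T$ has at most $t/2$ agents. Let $S=X\cap\R$ and $s=|S|$. Adding $Y$ to $S$ removes at most $D|Y|$ links from the cut and adds at least $|Y|t/2$. The function $u\mapsto u(n'-u)/n'$ is $1$-Lipschitz on $[0,n']$. Hence
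\[
\Phi(X)\ge\Phi(S)+|Y|(t/2-D-h)\ge\Phi(S).
\]
By~\eqref{eq:cut}, the number of links leaving $S$ is
\[
e(S,S^c)+a(S)\ge\frac sr\,a+h\,q(s)=hs\Big(1+\rho-\frac sr\Big).
\]
The choice of $t$ gives $r/n'\ge1-\rho$, so $s/n'\ge s/r-\rho$. The right-hand side is therefore at least $hs(1-s/n')$, and $\Phi(S)\ge0$.

Now let the attacker simulate $T$ with initial states $1$. The algorithm is exact on $\G_t$, so the regular agents converge to $t/(r+t)$. The function $u\mapsto u/(r+u)$ is $(1/r)$-Lipschitz and exceeds $\rho$ at $t+1$. Thus $t/(r+t)>\rho-1/r$.
\end{proof}

Since $t\ge\lfloor a/h\rfloor$, the lower bound on $t$ only asks for enough attack links. The upper bound holds whenever $N\ge r/(1-\rho)$. Also, an algorithm without false positives cannot flag this attack. So the dependence on unflagged links in Theorem~\ref{thm:undo} cannot be removed.

Next, we show that a group with a negative surplus cannot in general be protected.

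\begin{theorem}\label{thm:capture}
Fix $h,C,\eta>0$ and a pair $(\G,\A)$ in which some nonempty $S_0\subseteq\R$ has $\mu(S_0)<-h$. Let $N$ be sufficiently large. Consider a topology-free algorithm whose regular states converge to within $C\rho$ of $\bar z$ on all pairs with margin $h$ and at most $N$ agents. Then there is a nonempty $S\subseteq\R$ whose limits on $(\G,\A)$ the attacker can bring within $\eta$ of any chosen $\omega\in[0,1]$.
\end{theorem}

\begin{proof}
Choose $h'$ with $h<h'<-\mu(S_0)$. Let $S$ maximize $g(S)=a(S)-e(S,S^c)-h'|S|$. It is nonempty, because $g(S_0)>0=g(\emptyset)$. For $Z\subseteq S$, the inequality $g(S)\ge g(S\setminus Z)$ reads
\begin{equation}\label{eq:mirror}
e(Z,S\setminus Z)+a(Z)-e(Z,S^c)\ge h'|Z| .
\end{equation}

In $\G_t$, regard $S\cup T$ as regular and $S^c$ as attacked. This pair has at most $|\E|$ attack links. In any split of $S\cup T$, one group is $Z\cup Y$ with $Z\subseteq S$, $Y\subseteq T$ and $|Y|\le t/2$. By~\eqref{eq:mirror}, its links to the other group outnumber its attack links by at least $h'|Z|+|Y|(t/2-r)$. Its surplus is thus at least $h'$ when $t\ge2(r+h')$. The other group has surplus at least $-2|\E|/t$. So the pair has margin $h$ for large $t$.

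Start $T$ at $\omega$, and let all agents of $\G_t$ follow the algorithm. By hypothesis, the limits in $S$ are within $r/t+C|\E|/(ht)$ of $\omega$, which is at most $\eta$ for large $t$. The attacker reproduces this execution on $(\G,\A)$.
\end{proof}

\subsection{Complexity Analysis}

\begin{proposition}
In each round of \BRep, agent $i$ sends one number per link and performs $\mathcal O(|\mathcal N_i|)$ arithmetic operations. Under margin $h$, all regular states are within $\eta\in(0,1)$ of $x^\infty$ after
\[
\mathcal O\Big(\frac{\Delta^2\log N}{\delta^2h^2}\,\log\frac{2+2\rho}{\eta}\Big)
\]
rounds.
\end{proposition}

\begin{proof}
The first claim follows from~\eqref{eq:alg}. The second follows from Theorem~\ref{thm:main} and $(1-\lambda)^{-1}=200(1+\delta)\Lambda\Delta^2/(\delta h)^2$.
\end{proof}

\section{Illustrative Examples}

In these examples, each regular agent has at most $f\ge1$ attacked neighbors. We repeatedly use that, for $s=|S|\le r/2$ and $r\ge n/2$,
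\begin{equation}\label{eq:ex}
\mu(S)=\frac{e(S,\V\setminus S)-2a(S)}{s},\qquad a(S)\le\min\{fs,a\},\qquad\mu(S^c)\ge-\frac{4a}{n}.
\end{equation}

\subsection{Spectral condition}

If the regular network has algebraic connectivity $\nu>2f$, then~\eqref{eq:fiedler} gives margin $\nu-2f$. Theorem~\ref{thm:main} yields consensus with error at most $(1+\delta)f/(\nu-2f)$. For a known input range, this covers the interval $2f<\nu\le4f$, which lies outside the guarantee for the implementable rule of~\cite{gaucher}.

\subsection{Expanders with a linear number of attacked agents}

Now let the whole network have maximum degree $d$ and algebraic connectivity $\nu=2f+g$, with $g>0$. Let $|\A|\le gn/(32d)$. Then $a\le gn/32$, and $r\ge n/2$ because $g\le\nu\le2d$.

If $s\le gn/(2\nu)$, then \eqref{eq:fiedler} and~\eqref{eq:ex} give $\mu(S)\ge g/2$. For larger $s\le r/2$, they give $\mu(S)\ge\nu/2-\nu/8\ge3g/8$. Since $\mu(S^c)\ge-g/8$, the pair has margin $g/4$, and $\rho\le8d|\A|/(gn)\le1/4$.

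On a $d$-regular Ramanujan graph, $\nu\ge d-2\sqrt{d-1}$, so any $f<d/2-\sqrt{d-1}$ is allowed. On these networks, a slightly strengthened local majority suffices against a small constant fraction of attacked agents.

\subsection{\BRep{} vs.\ state-of-the-art}

Consider the hypercube with $n=2^d$ agents, and let $z_i$ be the first coordinate of $i$. Each agent has one discrepant neighbor, so W-MSR never moves, even without an attack. The same is true of any algorithm that exchanges only states and keeps them in the regular range at all times against one attacker. Indeed, each agent sees what it would see if all regular agents shared its value and that neighbor were stubborn. This is why Theorem~\ref{thm:hull} constrains only the limit. The algebraic connectivity is $2$, so the previous example does not apply either.

Nevertheless, let $|\A|\le n/(4^{f+2}d)$, so that $a\le n/4^{f+2}$. The edge-isoperimetric inequality~\cite{harper} states that $e(S,\V\setminus S)\ge s\log_2(n/s)$. By~\eqref{eq:ex}, $\mu(S)\ge1$ for $s\le n/2^{2f+1}$, and $\mu(S)\ge3/4$ for larger $s\le r/2$. Also $\mu(S^c)\ge-1/16$. The pair therefore has margin $1/2$, with $\rho\le1/16$. With $\Delta=d$, $N=2n$ and fixed $\delta$, \BRep{} comes within $\eta$ of its limit in $\mathcal O(\log^3n\,\log(2/\eta))$ rounds.

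\subsection{Consensus final error}

In the last example, suppose that $|\A|\ge2$ and that no two attacked agents are adjacent. For $h=1/2$ we have $\rho=2d|\A|/r$, and Theorem~\ref{thm:lower} applies with $N=2n$. The error of \BRep{} is at most $(1+\delta)\,2d|\A|/r$. Every topology-free algorithm that is exact on attack-free networks with this margin has worst-case error greater than $(2d|\A|-1)/r$.

\section{Conclusions}

On undirected networks with a collective majority, reputations computed from neighbors' states give exponential consensus and identification without false positives against arbitrary attacks. Each attack link shifts the result by at most $(1+\delta)/(hr)$. On fixed synchronous networks, flagged links can be made to shift it by nothing. Under the size conditions of Theorem~\ref{thm:lower}, no topology-free algorithm that is exact without attack has a better leading constant.

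The results need a known margin, size bound and input range, and optimality is relative to the promised margin. Agents that know the topology or the exact size may do better. Theorem~\ref{thm:capture} also does not make the collective majority necessary on each individual network, since it concerns only surpluses below $-h$. Closing this gap and treating directed networks remain open.

{\small
\begin{thebibliography}{99}

\bibitem{ramos} G.~Ramos, D.~Silvestre and C.~Silvestre. A discrete-time reputation-based resilient consensus algorithm for synchronous or asynchronous communications. arXiv:2107.00431, 2021.

\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.}, 31(4), 2013.

\bibitem{hadjicostis} C.~N. Hadjicostis and A.~D. Dom\'inguez-Garc\'ia. Trustworthy distributed average consensus based on locally assessed trust evaluations. arXiv:2309.00920, 2023.

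\bibitem{yuan} L.~Yuan and H.~Ishii. Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752, 2024.

\bibitem{benameur} W.~Ben-Ameur, P.~Bianchi and J.~Jakubowicz. Robust consensus in distributed networks using total variation. arXiv:1309.7264, 2013.

\bibitem{peng} J.~Peng, W.~Li and Q.~Ling. Byzantine-robust decentralized stochastic optimization over static and time-varying networks. arXiv:2005.06276, 2020.

\bibitem{fgp} M.~Franceschelli, A.~Giua and A.~Pisano. Finite-time consensus on the median value with robustness properties. \emph{IEEE Trans. Autom. Control}, 62(4), 2017.

\bibitem{he} L.~He, S.~P. Karimireddy and M.~Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.

\bibitem{gaucherdual} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. Byzantine-robust gossip: insights from a dual approach. arXiv:2405.03449, 2024.

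\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In \emph{ICML}, 2025. arXiv:2410.10418.

\bibitem{chen} Y.~Chen, S.~Kar and J.~M.~F. Moura. Attack resilient distributed estimation: a consensus+innovations approach. In \emph{American Control Conference}, 2018.

\bibitem{sybil} H.~Yu, P.~B. Gibbons, M.~Kaminsky and F.~Xiao. SybilLimit: a near-optimal social network defense against Sybil attacks. In \emph{IEEE Symposium on Security and Privacy}, 2008.

\bibitem{yemini} M.~Yemini, A.~Nedi\'c, A.~Goldsmith and S.~Gil. Characterizing trust and resilience in distributed consensus for cyberphysical systems. arXiv:2103.05464, 2021.

\bibitem{huang} R.~Huang, C.~Liu and Y.~Shi. Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds. arXiv:2605.11357, 2026.

\bibitem{ls} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{FOCS}, 1990.

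\bibitem{flm} M.~J. Fischer, N.~A. Lynch and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1), 1986.

\bibitem{lv} Yu.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inf. Theory}, 56(7), 2010.

\bibitem{fgv} V.~Feldman, C.~Guzm\'an and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

\bibitem{harper} L.~H. Harper. Optimal assignments of numbers to vertices. \emph{J. SIAM}, 12(1), 1964.

\end{thebibliography}
}

\end{document}
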